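# Quantum stochastic linear quadratic control theory: Characterization and existence of optimal feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of a system driven by Fermion Brownian motion, with bounded operator coefficients and self-adjoint weights of arbitrary sign. A feedback operator is required to have square integrable norm and to be optimal from every initial time. We prove that one exists if and only if a corrected quantum Riccati equation has a regular solution, and if and only if the open-loop optimal gains have finite quadratic variation. That variation equals the least energy of an optimal feedback. This corrects and extends a theorem of Wang, Wang and Zhao.

For uniformly convex costs we prove existence when the control does not enter the diffusion, or when the state weights are Hilbert–Schmidt. If the control space is also finite-dimensional, existence is equivalent to a linear condition, which holds for bounded one-sided multiplication coefficients. The Hilbert–Schmidt condition on the terminal weight is sharp for every system with control in the diffusion. Feedback can also fail to exist for a commutator cost.

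**2020 AMS Subject Classification:** 46L53; 49N10; 81S25; 93E20.

**Keywords.** Fermion Brownian motion; quantum Riccati equation; closed-loop solvability; indefinite weights.

## 1 Introduction

Quantum stochastic differential equations describe open systems coupled to Bose or Fermi fields. The linear quadratic problem is the basic model in which one hopes to compute feedback laws for them [1, 9]. This paper determines when such a law exists for the Fermion system considered by Wang, Wang and Zhao [13].

We begin with the noncommutative spaces [2]. For real $f\in L^2(0,T)$, let $\Psi(f)$ be the self-adjoint Fermion field on the antisymmetric Fock space, so that
$$\Psi(f)\Psi(g)+\Psi(g)\Psi(f)=2\langle f,g\rangle .\tag{1.1}$$
Let $\mathscr C_t$ be the von Neumann algebra generated by the fields supported in $[0,t]$. The vacuum state $m$ is a faithful normal trace on $\mathscr C_T$, and $W(t)=\Psi(\chi_{[0,t]})$ is the Fermion Brownian motion.

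Put $H_t=L^2(\mathscr C_t)$, with $\langle x,y\rangle=m(x^*y)$. Let $E_t$ be the projection of $H=H_T$ onto $H_t$. The operator norm of $\mathscr C_T$ is written $\|\cdot\|_\infty$. The parity $\Upsilon$ is the automorphism $\Psi(f)\mapsto-\Psi(f)$, and its fixed points are called even.

Fix $t_0\in[0,T)$ and a separable complex Hilbert space $U\ne\{0\}$. We write $\mathcal L$ for bounded operators and $\mathbb S$ for bounded self-adjoint operators. Operators on $H_t$ are extended by zero to $H$. Operator functions are strongly measurable, and $F\in L^p$ means $\|F(\cdot)\|\in L^p(t_0,T)$. Throughout,
$$\begin{gathered}A(t),C(t)\in\mathcal L(H_t),\quad B(t),D(t)\in\mathcal L(U;H_t),\quad M(t)\in\mathbb S(H_t),\quad R(t)\in\mathbb S(U),\\ G\in\mathbb S(H),\qquad A,M\in L^1,\qquad B,C\in L^2,\qquad D,R\in L^\infty .\end{gathered}\tag{1.2}$$
These are the hypotheses of [13] without the positivity of $M,R,G$.

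An *initial pair* is a pair $(s,\eta)$ with $s\in[t_0,T)$ and $\eta\in H_s$. For $u\in\mathcal U_s:=L^2(s,T;U)$, consider
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(s)=\eta,\tag{1.3}$$
$$\mathcal J(s,\eta;u)=\langle Gx(T),x(T)\rangle+\int_s^T\{\langle Mx,x\rangle+\langle Ru,u\rangle\}\,dt .$$
We omit the factor $1/2$ used in [13].

**Problem (QSLQ).** Given $(s,\eta)$, find a control attaining $V(s,\eta)=\inf_{u\in\mathcal U_s}\mathcal J(s,\eta;u)$.

**Definition 1.1.** A function $\Theta\in L^2$ with $\Theta(t)\in\mathcal L(H_t;U)$ is an *optimal feedback operator* if the control generated by $u=\Theta x$ is optimal for every initial pair. If one exists, the problem is *closed-loop solvable*.

For nonnegative weights, [13, Theorem 1.1] asserts that unique closed-loop solvability is equivalent to unique weak solvability of
$$\dot P+PA+A^*P+C^*PC+M=(PB+C^*PD)(R+D^*PD)^{-1}(B^*P+D^*PC),\quad P(T)=G.\tag{1.4}$$
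This statement needs two corrections, both justified in the Appendix. First, the definition in [13] asks for optimality only at $s=t_0$, although the proof uses all $s$. Under that definition a feedback is never unique. Second, a problem can have a unique feedback in the sense of Definition 1.1 while (1.4) has no weak solution.

We replace (1.4) by the following quantum Riccati equation:
$$\begin{cases}\dfrac{d}{dt}\langle Pz,z\rangle+\langle(PA+A^*P+M-L^*K^\dagger L)z,z\rangle=0\quad\text{whenever }dz=Cz\,dW,\\[4pt] P(T)=G,\qquad K=R+\Gamma,\qquad L=B^*P+\Lambda .\end{cases}\tag{1.5}$$
Here $K^\dagger$ is the Moore–Penrose inverse, which may be unbounded. The coefficients $\Gamma$ and $\Lambda$ are determined by $P$. Let $z_{t,\xi,v}$ solve $dz=(Cz+Dv)\,dW$, $z(t)=\xi$. Then, for a.e. $t$ and all $\xi\in H_t$, $v,w\in U$,
$$\langle\Lambda(t)\xi+\Gamma(t)v,w\rangle=\lim_{h\downarrow0}\frac1h\big\langle P(t+h)z_{t,\xi,v}(t+h),\,z_{t,0,w}(t+h)\big\rangle .\tag{1.6}$$
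We use an integrated form of the equation, from which (1.6) will follow.

**Definition 1.2.** Let $P(t)\in\mathbb S(H_t)$, $\Gamma(t)\in\mathbb S(U)$ and $\Lambda(t)\in\mathcal L(H_t;U)$, with $P$ weakly continuous, $\Gamma\in L^\infty$ and $\Lambda\in L^2$. The triple is a *regular solution* of (1.5) if the following hold.

**(a)** $K\ge0$ and $\operatorname{Ran}L\subset\operatorname{Ran}K$ a.e., and $K^\dagger L\in L^2$.

**(b)** For $s\in[t_0,T]$, $\xi\in H_s$, $v\in\mathcal U_s$ and integrable $\mu$ with $\mu(t)\in H_t$, the solution of $dz=(Az+\mu)\,dt+(Cz+Dv)\,dW$, $z(s)=\xi$, satisfies
$$\begin{aligned}&\langle Gz(T),z(T)\rangle+\int_s^T\langle(M-L^*K^\dagger L)z,z\rangle\,dt\\&\qquad=\langle P(s)\xi,\xi\rangle+\int_s^T\{2\operatorname{Re}\langle Pz,\mu\rangle+2\operatorname{Re}\langle\Lambda z,v\rangle+\langle\Gamma v,v\rangle\}\,dt .\end{aligned}\tag{1.7}$$

A weak solution of (1.4) in the sense of [13], with square integrable gain, is a regular solution with $\Gamma=D^*PD$ and $\Lambda=D^*PC$. To see this, take $\nu_1=\nu_2=Dv$ in [13, Definition 1.3].

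For an interval $I=[s,t]\subset[t_0,T]$, define the *open-loop gain*
$$\rho(I)=\sup_{\eta\in H_s,\ \|\eta\|\le1}\ \inf\big\{\|u\|_{L^2(I;U)}:\ u\text{ is optimal for }(s,\eta)\big\},\qquad\inf\emptyset=\infty .$$
Below, $\pi$ is a finite partition of $[t_0,T]$ into intervals, and $|\pi|$ is its mesh. Our main result assumes no positivity, uniform convexity or uniqueness.

**Theorem 1.1.** *Under (1.2), the following are equivalent.*

**(i)** *Problem (QSLQ) is closed-loop solvable.*

**(ii)** *Equation (1.5) has a regular solution.*

**(iii)** *There is $\omega\in L^2(t_0,T)$ such that every initial pair $(s,\eta)$ has an optimal control with $\|u(t)\|\le\omega(t)\|\eta\|$ for a.e. $t\ge s$.*

**(iv)** $\displaystyle\liminf_{|\pi|\to0}\sum_{I\in\pi}\rho(I)^2<\infty$.

*In this case the regular solution is unique, it satisfies (1.6), and $V(s,\eta)=\langle P(s)\eta,\eta\rangle$. The optimal feedback operators are exactly the solutions $\Theta\in L^2$ of $K\Theta+L=0$. There is only one if and only if $K(t)$ is injective for a.e. $t$. Moreover,*
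$$\lim_{|\pi|\to0}\sum_{I\in\pi}\rho(I)^2=\int_{t_0}^T\|K^\dagger L\|^2dt=\min_{\Theta\text{ optimal}}\int_{t_0}^T\|\Theta\|^2dt .\tag{1.8}$$

Condition (iii) allows us to solve the Riccati equation from assumptions on the data. The cost is *uniformly convex* if, for some $\delta>0$,
$$\mathcal J(t_0,0;u)\ge\delta\|u\|^2,\qquad u\in\mathcal U_{t_0}.\tag{1.9}$$
This holds, for instance, when $M,G\ge0$ and $R\ge\delta$.

Let $x^{s,\eta}$ be the solution of (1.3) with $u=0$. Let $(y^{s,\eta},Y^{s,\eta})$ solve the adjoint equation
$$dy=-(A^*y+C^*Y+Mx)\,dt+Y\,dW,\qquad y(T)=Gx(T),\tag{1.10}$$
with $x=x^{s,\eta}$. We call $(M,G)$ a *Hilbert–Schmidt pair* if $\|G\|_{HS}+\int_{t_0}^T\|M\|_{HS}\,dt<\infty$. We call an operator on $H_t$ *one-sided* if it has the form $x\mapsto ax+a'\Upsilon x$ with $a,a'\in\mathscr C_t$.

**Theorem 1.2.** *Assume (1.2) and (1.9). In each of the following cases there is a unique optimal feedback operator, and (1.5) has a regular solution with $K$ uniformly positive.*

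**(a)** $D=0$.

**(b)** *$(M,G)$ is a Hilbert–Schmidt pair; or $(M-M_0,G-G_0)$ is one, where the problem with weights $(M_0,R,G_0)$ is closed-loop solvable.*

**(c)** *$\dim U<\infty$, and there is $\omega\in L^2(t_0,T)$ such that, for every initial pair,*
$$\|D(t)^*Y^{s,\eta}(t)\|\le\omega(t)\|\eta\|\quad\text{for a.e. }t\ge s.\tag{1.11}$$

**(d)** *$U=\mathbb C^k$, the operators $A(t),C(t),M(t),G$ are one-sided, and $D(t)v=\sum_jv_jd_j(t)$ with $d_j(t)\in\mathscr C_t$ and $\operatorname{ess\,sup}_t\|d_j(t)\|_\infty<\infty$.*

*Conversely, if $\dim U<\infty$, closed-loop solvability implies (1.11).*

Thus, for finitely many controls and a uniformly convex cost, solvability of (1.5) is equivalent to a linear condition that involves neither $B$ nor $R$. Uniform convexity alone is not enough.

**Theorem 1.3.** *Let $M=0$ and $R=\mathrm{Id}$.*

**(a)** *Let $A,B,C,D$ satisfy (1.2), with $D\ne0$ on a set of positive measure. Let $\lambda_k\downarrow0$ and $\sum\lambda_k^2=\infty$. There is a compact $G\ge0$, whose $k$-th largest eigenvalue is at most $\lambda_k$, for which the problem is not closed-loop solvable. If $t_0>0$, $G$ can be chosen so that no $\Theta\in L^2$ is optimal even for the initial time $t_0$ alone.*

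**(b)** *Let $U=\mathbb C$ and $dx=u\,dW$. There is a self-adjoint $a\in\mathscr C_T$ such that the problem with cost $\int_s^T|u|^2dt+\|ax(T)-x(T)a\|^2$ is not closed-loop solvable.*

For classical noise and deterministic coefficients, the equivalence of feedback and regular Riccati solutions is treated by Sun, Li and Yong [11] and by Lü [5]. Lü and Zhang [7] use transposition solutions for random coefficients. An example with optimal controls but no admissible feedback appears in [6].

Apart from [13], the closest work is that of Wei and Yong [14], which continues [15] and concerns classical noise with operator coefficients on spaces of random variables. They observe that the diffusion terms must be described separately from the value operator, and Definition 1.2 shares this idea. Under positivity assumptions, they characterize feedback by a stationarity condition containing the unknown feedback. Their Riccati characterization also needs diffusion compatibility conditions, and their existence theorem assumes compatibility along a policy iteration. Theorem 1.1 needs none of these assumptions; see also Remark 4.1.

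Staffans [10] relates feedback to factorization and finds a modified Riccati coefficient for deterministic systems. The role of Hilbert–Schmidt operators, and of operators dominated by a measure, in Volterra factorization goes back to Gohberg and Krein [4] and to Milman and Schumitzky [8].

The proofs must deal with three difficulties.

- The closed-loop flow $H_s\to H_t$ is not onto, so $P$ cannot be obtained by inverting it.
- Optimal controls need not be unique, and (iii) provides no linear or time-consistent choice of them.
- Approximate gains converge only weakly, while the cost is quadratic in them.

We obtain $K$ from an operator that commutes with all time projections. To construct a feedback, we use optimal controls of least norm on short intervals. The key fact is that the Hessians of these short problems converge in operator norm, which makes weak convergence of the gains sufficient.

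Section 2 collects preliminary facts. Section 3 gives the maximum principle and dynamic programming. Section 4 proves the three theorems. The Appendix examines the formulation in [13].

## 2 Preliminaries

A function $g$ is *adapted* if $g(t)\in H_t$ a.e. We use the isometry and martingale representation theorems of [2] in the following form:
$$g\mapsto\int_s^tg\,dW\ \text{ is unitary from the adapted part of }L^2(s,t;H)\text{ onto }H_t\ominus H_s.\tag{2.1}$$
In particular, $E_t$ is strongly continuous.

We write $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$ for the norm and inner product of $L^2(I)$, and $r_I$ for the left endpoint of $I$. Put $\alpha(I)=\|A\|_{L^1(I)}+\|C\|_I$. Let $\mathcal D_n$ be the partition of $[t_0,T]$ into $2^n$ equal intervals, called dyadic. Functions on $[s,T]$ are extended by zero to $[t_0,s)$. Constants $c$ never depend on initial pairs, intervals or partitions.

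The next two lemmas are standard; see [3], [12] and [13, Lemmas 2.1 and 2.2]. Existence and the estimates follow from (2.1) by contraction on intervals with small $\alpha(I)$. Identity (2.4) is Itô's formula for the inner product.

**Lemma 2.1.** *Let $I=[s,t]$ and $\eta\in H_s$, and let $f\in L^1$ and $g\in L^2$ be adapted. The equation*
$$dz=(Az+f)\,dt+(Cz+g)\,dW,\qquad z(s)=\eta,\tag{2.2}$$
*has a unique continuous adapted solution, and*
$$\sup_I\|z-\eta\|\le c\big(\alpha(I)\|\eta\|+\|f\|_{L^1(I)}+\|g\|_I\big).\tag{2.3}$$

**Lemma 2.2.** *For continuous adapted $x$ on $[s,T]$, equation (1.10) has a unique adapted solution, and $\sup\|y\|+\|Y\|_{[s,T]}\le c\sup\|x\|$. If $z$ solves (2.2) on $[s,T]$ with $\eta=0$, then*
$$\mathfrak a(x,z):=\langle Gx(T),z(T)\rangle+\int\langle Mx,z\rangle\,dt=\int_s^T\{\langle y,f\rangle+\langle Y,g\rangle\}\,dt .\tag{2.4}$$

Let $Z$ be a linear map from a separable Hilbert space to $\mathcal U_{t_0}$. We say that $Z$ is *dominated* by $\omega\in L^2(t_0,T)$ if, for each $\xi$, $\|(Z\xi)(t)\|\le\omega(t)\|\xi\|$ a.e.

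**Lemma 2.3.**

**(a)** *If $Z$ is dominated by $\omega$, then $(Z\xi)(t)=\Theta(t)\xi$ for a strongly measurable $\Theta$ with $\|\Theta\|\le\omega$.*

**(b)** *Hilbert–Schmidt maps are dominated. If $\dim U<\infty$ and $Z$ is dominated by $\omega$, then $\|Z\|_{HS}^2\le\dim U\int\omega^2dt$.*

**(c)** *A bounded operator on $\mathcal U_{t_0}$ commuting with $\chi_I$ for all dyadic $I$ is multiplication by an operator function in $L^\infty$.*

**(d)** *If $K\in L^\infty$ is self-adjoint, $Z$ is dominated, and $K+Z\ge\delta$ on $\mathcal U_{t_0}$, then $K(t)\ge\delta$ a.e.*

*Proof.* (a) On a countable dense $(\mathbb Q+i\mathbb Q)$-subspace, linearity and the bound hold outside one null set. Extend by continuity.

(b) For the first assertion, take $\omega(t)^2=\sum_k\|(Ze_k)(t)\|^2$ with an orthonormal basis $(e_k)$. For the second, use $\|Z\|_{HS}^2=\int\|\Theta\|_{HS}^2dt$.

(c) The operator commutes with all scalar multiplications, so it is decomposable.

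(d) Testing with $\chi_Iv$ gives $\int_I\langle Kv,v\rangle\,dt\ge(\delta-\|\omega\|_I)|I|\,\|v\|^2$. Differentiate, with $v$ in a countable dense set. ∎

## 3 Maximum principle and dynamic programming for Problem (QSLQ)

Write $x^w$ for the state with control $w$ and zero initial value. By Lemma 2.1,
$$\mathcal J(s,\eta;u)=\langle N_su,u\rangle+2\operatorname{Re}\langle S_s\eta,u\rangle+\mathcal J(s,\eta;0),$$
where $N_s\in\mathbb S(\mathcal U_s)$ and $S_s\in\mathcal L(H_s;\mathcal U_s)$ are bounded uniformly in $s$. The operator $N_s$ is the compression of $N:=N_{t_0}$ to $\mathcal U_s$.

**Proposition 3.1.** *Let $x$ solve (1.3) and let $(y,Y)$ solve (1.10). Then*
$$N_su+S_s\eta=Ru+B^*y+D^*Y.\tag{3.1}$$
*The control $u$ is optimal if and only if $N_s\ge0$ and (3.1) vanishes. For $s\le r<T$,*
$$N_su+S_s\eta=N_r(\chi_{[r,T]}u)+S_rx(r)\quad\text{on }[r,T].\tag{3.2}$$

*Proof.* We have $\langle N_su+S_s\eta,w\rangle=\langle Ru,w\rangle+\mathfrak a(x,x^w)$, so (2.4) gives (3.1). The optimality criterion is the usual one for a quadratic functional. The right side of (3.1) on $[r,T]$ depends only on the restriction of $(x,u)$ to $[r,T]$, which gives (3.2). ∎

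Call $s$ a *solvable time* if every $(s,\eta)$ has an optimal control. We regard $T$ as solvable, with $P(T)=G$.

**Lemma 3.2.** *At a solvable time, $V(s,\eta)=\langle P(s)\eta,\eta\rangle$ with $P(s)\in\mathbb S(H_s)$. If both endpoints of $I=[s,t]$ are solvable, put*
$$q_I(\eta,u)=\int_I\{\langle Mx,x\rangle+\langle Ru,u\rangle\}\,dr+\langle P(t)x(t),x(t)\rangle-\langle P(s)\eta,\eta\rangle .$$
*There are bounded operators $N_I\ge0$ on $L^2(I;U)$ and $F_I:H_s\to L^2(I;U)$ such that*
$$q_I(\eta,u)=\langle N_I(u-F_I\eta),u-F_I\eta\rangle_I,\qquad\|F_I\|=\rho(I),\qquad\|N_I\|\le c(1+\|P(t)\|).\tag{3.3}$$
*Among the restrictions to $I$ of optimal controls for $(s,\eta)$, $F_I\eta$ has least norm. Along any trajectory, $q_I$ is additive under subdivision at solvable times.*

*Proof.* Suppose that a bounded Hermitian form
$$\langle\widetilde Nu,u\rangle+2\operatorname{Re}\langle\widetilde S\eta,u\rangle+\langle\widetilde Q\eta,\eta\rangle$$
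attains its minimum in $u$ for every $\eta$. Then $\widetilde N\ge0$. The least minimizer $F\eta$ is the solution of $\widetilde Nu=-\widetilde S\eta$ orthogonal to $\ker\widetilde N$. The map $F$ is linear and closed, hence bounded. The form equals its minimum plus $\langle\widetilde N(u-F\eta),u-F\eta\rangle$. Applied to $\mathcal J$, this gives $P(s)$.

The number $q_I(\eta,u)$ is the excess over $V(s,\eta)$ of the cost of using $u$ on $I$ and continuing optimally. It is therefore nonnegative, and it vanishes exactly on restrictions of optimal controls. Applying the first paragraph to $q_I$ gives (3.3). Additivity holds because the terms containing $P$ telescope. ∎

## 4 The main results

For a feedback $\Theta\in L^2$, let $\Phi(t,r):H_r\to H_t$ be the closed-loop flow. Lemma 2.1 applies with $A+B\Theta$ and $C+D\Theta$. For $r\le r'\le t$,
$$\Phi(t,r)E_r\xi-\Phi(t,r')E_{r'}\xi=\Phi(t,r')\big(\Phi(r',r)E_r\xi-E_{r'}\xi\big).$$
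Hence, by (2.3), $\Phi(t,r)E_r\xi$ is jointly continuous on $r\le t$.

### 4.1 Proof of Theorem 1.1: the Riccati equation

**Step 1. (ii) implies (i).** Taking $v=u$ and $\mu=Bu$ in (1.7) gives
$$\mathcal J(s,\eta;u)=\langle P(s)\eta,\eta\rangle+\int_s^T\langle K(u+K^\dagger Lx),u+K^\dagger Lx\rangle\,dt .\tag{4.1}$$
Thus every solution $\Theta\in L^2$ of $K\Theta+L=0$ is optimal, and $P$ represents $V$.

Conversely, let $\Theta$ be optimal. By (4.1),
$$(K\Theta+L)(t)\,\Phi(t,s)E_s\xi=0\quad\text{for a.e. }t>s.$$
One null set serves for all rational $s$ and all $\xi$ in a countable dense set. Letting $s\uparrow t$ gives $K\Theta+L=0$.

The projection $\Pi(t)$ onto $(\ker K(t))^\perp$ is the strong limit of $K(K+1/n)^{-1}$, so it is strongly measurable. If $K$ is injective a.e., the feedback is unique. Otherwise, for some $b\in U$, $(\mathrm{Id}-\Pi)b\ne0$ on a set of positive measure. Adding $\xi\mapsto m(\xi)(\mathrm{Id}-\Pi(t))b$ then gives a second optimal feedback.

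**Step 2. Formula (1.6) and uniqueness.** Let $z_1=z_{t,\xi,v}$ and $z_2=z_{t,0,w}$. These are test processes for (1.7) with $\mu=-Az_i$. Polarize (1.7) and subtract its versions at $t$ and $t+h$. With $Q=PA+A^*P+M-L^*K^\dagger L\in L^1$, we get
$$\langle Pz_1,z_2\rangle(t+h)=\int_t^{t+h}\{\langle\Lambda z_1+\Gamma v,w\rangle+\langle v,\Lambda z_2\rangle-\langle Qz_1,z_2\rangle\}\,dr .$$
As $h\downarrow0$, $z_1\to\xi$ and $z_2\to0$ uniformly on $[t,t+h]$. So (1.6) holds at the common Lebesgue points of $\|Q\|$, $\|\Lambda\|$, $\Lambda^*w$ and $\Gamma w$, with $w$ in a countable dense set. It extends to all $w$ by approximation. Thus $V$ determines $P$, and $P$ determines $\Gamma$ and $\Lambda$.

**Step 3. (i) implies (ii).** Let $\Theta$ be optimal. For pairs $p_i=(x_i,u_i)$, put
$$\mathfrak b(p_1,p_2)=\mathfrak a(x_1,x_2)+\int\langle Ru_1,u_2\rangle\,dt .$$
Let $p^{r,\zeta}$ be the closed-loop pair starting from $(r,\zeta)$. Define $P$ by $\langle P(r)\zeta,\zeta'\rangle=\mathfrak b(p^{r,\zeta},p^{r,\zeta'})$. The continuity of the flow shows that $P$ is weakly continuous.

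If $p=(x,u)$ satisfies the state equation on $[r,T]$, then
$$\mathfrak b(p^{r,\zeta},p)=\langle P(r)\zeta,x(r)\rangle .\tag{4.2}$$
Indeed, $p-p^{r,x(r)}$ has zero state at time $r$, and the first variation of the cost at the optimal pair $p^{r,\zeta}$ vanishes.

For $w\in\mathcal U_{t_0}$, let $p^w$ be the pair with zero initial state and control $u=\Theta x+w$. The form $\mathfrak b(p^{w_1},p^{w_2})$ is bounded and nonnegative. Suppose that $w_1$ is supported in $[t_0,r]$ and $w_2$ in $[r,T]$. Then $p^{w_2}$ vanishes up to time $r$, and $p^{w_1}$ is a closed-loop pair after $r$. By (4.2), $\mathfrak b(p^{w_1},p^{w_2})=0$. Lemma 2.3(c) now gives $K\in L^\infty$, $K\ge0$, with
$$\mathfrak b(p^w,p^w)=\int\langle Kw,w\rangle\,dt .\tag{4.3}$$

Let $z$ be as in Definition 1.2(b). Put $w=v-\Theta z$ and $f=\mu-Bv$. The stochastic integral is a bounded linear map, so it commutes with Bochner integrals. Duhamel's formula therefore gives
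$$(z,v)=p'+p'',\qquad p'=p^{s,\xi}+p^w,\qquad p''=\int_s^Tp^{r,f(r)}dr .$$
Let $z'$ and $z''$ be the states of $p'$ and $p''$. By (4.2), (4.3) and Fubini's theorem,
$$\mathfrak b(p',p')=\langle P(s)\xi,\xi\rangle+\int_s^T\langle Kw,w\rangle\,dr,\qquad\mathfrak b(p'',p')=\int_s^T\langle Pf,z'\rangle\,dr,$$
$$\mathfrak b(p'',p'')=2\operatorname{Re}\int_s^T\!\!\int_s^r\langle P(r)f(r),\Phi(r,r')f(r')\rangle\,dr'dr=2\operatorname{Re}\int_s^T\langle Pf,z''\rangle\,dr .$$
Consequently,
$$\mathfrak b\big((z,v),(z,v)\big)=\langle P(s)\xi,\xi\rangle+\int_s^T\{\langle K(v-\Theta z),v-\Theta z\rangle+2\operatorname{Re}\langle Pz,\mu-Bv\rangle\}\,dr .$$

Set $L=-K\Theta$, $\Gamma=K-R$ and $\Lambda=L-B^*P$. Then $K^\dagger L=-\Pi\Theta\in L^2$ and $L^*K^\dagger L=\Theta^*K\Theta$. Expanding the last identity gives (1.7).

### 4.2 Proof of Theorem 1.1: the open-loop criteria

Condition (i) gives (iii) with $\omega=c\|\Theta\|$. Condition (iii) gives (iv), since $\rho(I)\le\|\omega\|_I$. We prove the converses.

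**Step 1. (iv) implies (iii).** Choose partitions $\pi_n$ with $|\pi_n|\to0$ and bounded sums $\sum_{I\in\pi_n}\rho(I)^2$. All their nodes are solvable times. In particular, $N\ge0$. After passing to a subsequence, the measures
$$\nu_n=\sum_{I\in\pi_n}\rho(I)^2\delta_{r_I}$$
converge weakly to a finite measure $\nu$.

Fix $(s,\eta)$, and let $s_n$ be the first node of $\pi_n$ in $[s,T]$. Start from $x_n(s_n)=\eta$ and use $u_n=F_Ix_n(r_I)$ on each successive interval. By Lemma 3.2, $u_n$ is optimal for $(s_n,\eta)$. At a node $r\ge s_n$, Lemma 2.1 gives
$$\|x_n(r)\|^2\le c\|\eta\|^2+c\sum_{I\subset[s_n,r]}\rho(I)^2\|x_n(r_I)\|^2 .$$
The discrete Gronwall inequality yields $\|x_n(r)\|\le c\|\eta\|$. So $(u_n)$ has a weak cluster point $u\in\mathcal U_s$, and $\|u\|_I^2\le c\,\nu(I)\|\eta\|^2$ for every closed interval $I$. Differentiation gives
$$\|u(t)\|^2\le c\,\nu'(t)\|\eta\|^2\quad\text{a.e.},$$
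where $\nu'\in L^1$ is the density of the absolutely continuous part of $\nu$.

On $[s_n,T]$ we have $Nu_n+S_{s_n}\eta=0$ and, by (3.2), $S_s\eta=S_{s_n}x^{s,\eta}(s_n)$. Hence
$$\|Nu_n+S_s\eta\|_{[s_n,T]}\le c\|x^{s,\eta}(s_n)-\eta\|\to0 .$$
Thus $N_su+S_s\eta=0$, and $u$ is optimal. This proves (iii).

**Step 2. A candidate feedback under (iii).** Now all times are solvable, $\|P(s)\|\le c$, $\|N_I\|\le c$ and $\|F_I\|\le\|\omega\|_I$. For a bounded $H$-valued function $x$, define
$$(\mathbb F_nx)|_I=F_IE_{r_I}x(r_I)\quad(I\in\mathcal D_n),\qquad\mathbb N_n=\bigoplus_{I\in\mathcal D_n}N_I .$$
For $I\in\mathcal D_k$ and $n\ge k$,
$$\|\mathbb F_nx\|_I\le\|\omega\|_I\sup_I\|x\| .\tag{4.4}$$

Pass to a subsequence along which $\mathbb F_n\xi$ converges weakly for every constant $\xi\in H$. By (4.4) and dyadic differentiation, the limit is dominated by $\omega$. By Lemma 2.3(a), it equals $\Theta(\cdot)\xi$ with $\|\Theta\|\le\omega$. Uniform approximation by right-continuous dyadic step functions, together with (4.4), gives
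$$\mathbb F_nx\rightharpoonup\Theta x\quad\text{in }L^2(I;U)\tag{4.5}$$
for every continuous $x$ on a dyadic interval $I$. Replace $\Theta(t)$ by $\Theta(t)E_t$. This preserves (4.5) for adapted $x$.

**Step 3. The operators $\mathbb N_n$ converge in norm.** Let $I\in\mathcal D_k$ and $n\ge k$. Polarizing the additivity in Lemma 3.2 gives, for any two trajectories $(x_i,u_i)$ on $I$,
$$\langle N_I(u_1-F_Ix_1(r_I)),\,u_2-F_Ix_2(r_I)\rangle_I=\langle\mathbb N_n(u_1-\mathbb F_nx_1),\,u_2-\mathbb F_nx_2\rangle_I .\tag{4.6}$$
Take both trajectories equal to $(x^w,w)$, with $w$ supported in $I$. By (4.4),
$$\|\mathbb F_nx^w\|_I\le c\|\omega\|_I\|w\|_I .\tag{4.7}$$
Hence $|\langle(N_I-\mathbb N_n)w,w\rangle_I|\le c\|\omega\|_I\|w\|_I^2$. The operator $\mathbb N_k-\mathbb N_n$ is self-adjoint and block diagonal with respect to $\mathcal D_k$. Therefore
$$\sup_{n\ge k}\|\mathbb N_k-\mathbb N_n\|\le c\max_{I\in\mathcal D_k}\|\omega\|_I\longrightarrow0 .$$

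**Step 4. The candidate is optimal.** Let $(x,u)$, with $u=\Theta x$, start from $(s,\eta)$, where $\|\eta\|\le1$. For an interval $I\subset[s,T]$, put $w=u-F_Ix(r_I)$ on $I$. Then
$$q_I:=q_I(x(r_I),u)=\langle N_Iw,w\rangle_I,\qquad\|w\|_I\le c\|\omega\|_I .$$
In particular, $q_I\le c\|\omega\|_I^2$.

We improve this bound when $I$ is dyadic. Put $e_n=u-\mathbb F_nx$. Apply (4.6) first to $(x,u)$ and itself, and then to $(x,u)$ and $(x^w,w)$. For large $n$ this gives
$$q_I=\langle\mathbb N_ne_n,e_n\rangle_I,\qquad q_I=\langle e_n,\mathbb N_nw\rangle_I-\langle\mathbb N_ne_n,\mathbb F_nx^w\rangle_I .$$
By (4.5) and Step 3, $\langle e_n,\mathbb N_nw\rangle_I\to0$. By the Cauchy–Schwarz inequality for $\mathbb N_n$, the first identity and (4.7), the last term has modulus at most $c\,q_I^{1/2}\|\omega\|_I\|w\|_I$. It follows that
$$q_I\le c\|\omega\|_I^4 .$$

Let $s_k$ be the first node of $\mathcal D_k$ after $s$. By additivity,
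$$\mathcal J(s,\eta;u)-V(s,\eta)\le c\|\omega\|_{[s,s_k]}^2+c\sum_{I\in\mathcal D_k}\|\omega\|_I^4\longrightarrow0 .$$
Thus (iii) implies (i).

**Step 5. Proof of (1.8).** From now on let $\Theta=-K^\dagger L$. Every optimal $\Theta'$ satisfies $\Pi\Theta'=\Theta$, which proves the second equality.

Let $I\in\pi$ and $\eta\in H_{r_I}$, with $\|\eta\|\le1$. The closed-loop control has norm at most $c\|\Theta\|_I$ on $I$, and hence so does $F_I\eta$. By (2.3), the states of both controls stay within
$$\varepsilon_\pi:=c\max_{I'\in\pi}\big(\alpha(I')+\|\Theta\|_{I'}\big)$$
of $\eta$ on $I$. Note that $\varepsilon_\pi\to0$ as $|\pi|\to0$. The closed-loop control gives
$$\rho(I)\le(1+\varepsilon_\pi)\|\Theta\|_I .$$
For $u=F_I\eta$, (4.1) gives $u-\Theta x\in\ker K$, while $\Theta x\perp\ker K$. Hence
$$\rho(I)\ge\|\Theta x\|_I\ge\|\Theta\eta\|_I-\varepsilon_\pi\|\Theta\|_I .$$

Let $\zeta$ be a continuous function with values in the unit ball of $H$, and choose $\eta=E_{r_I}\zeta(r_I)$ on each $I$. Since $E_t\zeta(t)$ is uniformly continuous, Minkowski's inequality gives
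$$\int\|\Theta\zeta\|^2dt\le\liminf_{|\pi|\to0}\sum_{I\in\pi}\rho(I)^2\le\limsup_{|\pi|\to0}\sum_{I\in\pi}\rho(I)^2\le\int\|\Theta\|^2dt .$$
Given $\varepsilon>0$, a countable dense subset of the unit ball provides a measurable $\zeta_0$ in that ball with $\|\Theta\zeta_0\|\ge(1-\varepsilon)\|\Theta\|$. Mollify $\zeta_0$ and use dominated convergence. This shows that the supremum of the left side is $\int\|\Theta\|^2dt$, and completes the proof of Theorem 1.1. ∎

**Remark 4.1.** The proof of Theorem 1.1 uses the noise only through (2.1). It therefore applies to $H_t=L^2(\Omega,\mathcal F_t;\mathbb C^n)$ for a classical Brownian filtration. Adapted controls are included by taking $U=L^2(\Omega,\mathcal F_T;\mathbb C^k)$ and setting $B=D=0$, $R=\mathrm{Id}$ on the orthogonal complement of the $\mathcal F_t$-measurable vectors. Since $\|\Theta\|\le\omega$ in Step 2, conditions (i)–(iii) remain equivalent when $\Theta$, $K^\dagger L$ and $\omega$ are required to be bounded. For homogeneous problems of the type in [14] without a cross term, this is a Riccati characterization with no positivity or compatibility condition.

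### 4.3 Proof of Theorem 1.2

Suppose first that an optimal $\Theta$ exists. If $p^w=(x,u)$, then $\|w\|=\|u-\Theta x\|\le c\|u\|$. By (1.9) and (4.3), $K$ is uniformly positive, so the feedback is unique. It remains to prove existence and the converse assertion.

**Step 1. A sufficient condition.** Suppose that there are a self-adjoint $K_0\in L^\infty$ and $\omega\in L^2$ such that, for all $s,\eta,u$,
$$N_su+S_s\eta=K_0u+e,\qquad\|e(t)\|\le\omega(t)(\|\eta\|+\|u\|)\quad\text{a.e. on }[s,T].\tag{4.8}$$
Taking $s=t_0$ and $\eta=0$, Lemma 2.3(d) gives $K_0\ge\delta$. By (1.9), the optimal control $u=-N_s^{-1}S_s\eta$ exists and $\|u\|\le c\|\eta\|$. Since $u=-K_0^{-1}e$, condition (iii) of Theorem 1.1 holds.

**Step 2. Cases (a) and (b).** If $D=0$, then (3.1) gives (4.8) with $K_0=R$ and $e=B^*y$.

Let $(M,G)$ be a Hilbert–Schmidt pair, and put $\kappa=1+\|M\|_{HS}\in L^1$. Define
$$Z:\mathcal U_{t_0}\to H\oplus L^2(t_0,T;H),\qquad Zw=\big(Gx^w(T),\ \kappa^{-1/2}Mx^w\big).$$
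The maps $w\mapsto x^w(t)$ are uniformly bounded, so
$$\|Z\|_{HS}^2\le c\|G\|_{HS}^2+c\int\kappa^{-1}\|M\|_{HS}^2\,dt<\infty .$$
Thus $Z^*$ is dominated. Since $\mathfrak a(x,x^w)=\langle(x(T),\kappa^{1/2}x),Zw\rangle$, condition (4.8) holds with $K_0=R$ and $e=Z^*(x(T),\kappa^{1/2}x)$.

For the second part of (b), let $\Theta^0,P^0,K^0$ belong to the problem with weights $(M_0,R,G_0)$. Substitute $u=\Theta^0x+w$. By (4.1),
$$\mathcal J(s,\eta;u)=\langle P^0(s)\eta,\eta\rangle+\widetilde{\mathcal J}(s,\eta;w),$$
where $\widetilde{\mathcal J}$ has coefficients $(A+B\Theta^0,B,C+D\Theta^0,D)$ and weights $(M-M_0,K^0,G-G_0)$. This cost is uniformly convex, because $\|w\|\le c\|u\|$ when $\eta=0$. By the first part it has an optimal feedback $\widetilde\Theta$. Then $\Theta^0+\widetilde\Theta$ is optimal for the original problem.

**Step 3. Case (c) and its converse.** By (3.1), $S_s\eta=B^*y^{s,\eta}+D^*Y^{s,\eta}$. So (1.11) holds if and only if one function in $L^2$ dominates all the maps $S_s$.

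Assume this. By (3.2),
$$Z_nw:=\sum_{I\in\mathcal D_n}\chi_IN(\chi_{[t_0,r_I]}w)=\sum_{I\in\mathcal D_n}\chi_IS_{r_I}x^w(r_I).$$
One function dominates all $Z_n$. By Lemma 2.3(b), they have a weak cluster point $Z$ in the Hilbert–Schmidt class. We have
$$N-Z_n-Z_n^*=\sum_{I\in\mathcal D_n}\chi_IN\chi_I ,$$
so $K_0:=N-Z-Z^*$ commutes with $\chi_I$ for every dyadic $I$. By Lemma 2.3(b) and (c), condition (4.8) holds with $e=(Z+Z^*)u+S_s\eta$.

Conversely, let $\Theta$ be optimal. The map $Zw=\Theta x^w$ is dominated, hence Hilbert–Schmidt, so $Z^*$ is dominated too. Polarizing (4.1) gives
$$S_s\eta=-(\mathrm{Id}-Z^*)(K\Theta x^{s,\eta})\quad\text{on }[s,T].$$
These maps are dominated by one function, which proves (1.11).

**Step 4. Case (d).** We verify (1.11). Let $t_0<t_1<\dots$ be the nodes of $\mathcal D_n$, $n\ge1$, and put $I_i=[t_i,t_{i+1})$. All indices $i,l$ below are at least $1$. Let $\xi_0=1$ and $\xi_1=t_1^{-1/2}W(t_1)$. The element $\xi_1$ is an odd self-adjoint unitary.

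An even $e\in\mathscr C_s$ commutes with the increments of $W$ after time $s$. Right multiplication by $e$ also commutes with one-sided operators and their adjoints. By uniqueness, $Y^{s,\eta e}=Y^{s,\eta}e$.

Every $\eta\in\mathscr C_{t_i}$ can be written as $\xi_0\eta_0+\xi_1\eta_1$, with $\eta_j$ even and $\|\eta_j\|\le\|\eta\|$. Define
$$Y_j=\sum_i\chi_{I_i}Y^{t_i,\xi_j},\qquad\beta_n(t)=\|Y_0(t)\|+\|Y_1(t)\| .$$
The Cauchy–Schwarz inequality for the trace gives, for a.e. $t\in I_i$,
$$|\langle b,Y^{t_i,\eta}(t)\rangle|\le\|b\|_\infty\,\beta_n(t)\,\|\eta\|\qquad\text{for all }b\in\mathscr C_T .\tag{4.9}$$
By density, this holds for every $\eta\in H_{t_i}$.

For $t\ge t_1$ and even $e,e'\in\mathscr C_t$, we have $(C\xi_j)(e+e'\xi_1)=C(\xi_je)+C(\xi_je')\xi_1$. Hence
$$\|C(t)\xi_j\|_\infty\le2\|C(t)\| .\tag{4.10}$$

We claim that $(\beta_n)$ is bounded in $L^2$. Let $z[f,g]$ solve (2.2) with zero value at $t_1$. Fix $j$ and put $f_l=\chi_{I_l}A\xi_j$ and $h_l=\chi_{I_l}C\xi_j$. Then
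$$x^{t_i,\xi_j}=\xi_j+\sum_{l\ge i}z[f_l,h_l]\quad\text{on }[t_i,T].$$
Let $r\ge t_1$, and let $g$ be adapted, supported in $[r,T]$, with $L^2$ norm at most $1$. Write $g_l=\chi_{I_l}g$, and let $g_{\le l}$ and $g_{<l}$ be the corresponding partial sums. By (2.4),
$$\begin{aligned}\int\langle Y_j,g\rangle\,dt&=\sum_i\mathfrak a\big(x^{t_i,\xi_j},z[0,g_i]\big)\\&=\mathfrak a\big(\xi_j,z[0,g]\big)+\sum_l\mathfrak a\big(z[f_l,0],z[0,g_{\le l}]\big)\\&\quad+\sum_l\mathfrak a\big(z[0,h_l],z[0,g_l]\big)+\sum_l\mathfrak a\big(z[0,h_l],z[0,g_{<l}]\big).\end{aligned}$$
By Lemma 2.1, the first three terms are bounded by $c$, $c\sum_l\|f_l\|_{L^1}$ and $c\sum_l\|h_l\|_{I_l}\|g_l\|_{I_l}$. Each of these is at most $c$.

In the last sum, $z[0,g_{<l}]$ coincides on $[t_l,T]$ with $x^{t_l,\zeta_l}$, where $\|\zeta_l\|\le c$. Also, $\zeta_l=0$ if $t_l\le r$. By (2.4), the $l$-th term equals $\int_{I_l}\langle C\xi_j,Y^{t_l,\zeta_l}\rangle\,dt$. Apply (4.9) and (4.10), take the supremum over $g$, and sum over $j$. We obtain
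$$\|\beta_n\|_{[r,T]}\le c+c\int_r^T\|C\|\beta_n\,dt,\qquad r\ge t_1 .$$
Split $[t_1,T]$ into intervals $[r,r']$ with $c\|C\|_{[r,r']}\le1/2$. Their number can be bounded independently of $n$. On each of them the last inequality gives
$$\|\beta_n\|_{[r,T]}\le2c+2c\|C\|_{[t_0,T]}\|\beta_n\|_{[r',T]} .$$
Backward induction proves the claim.

Finally, if $t_i\ge s$, then $Y^{s,\eta}=Y^{t_i,x^{s,\eta}(t_i)}$ on $I_i$. Taking $b=d_j(t)$ in (4.9) gives
$$\|D(t)^*Y^{s,\eta}(t)\|\le c\,\beta_n(t)\|\eta\|\quad\text{for a.e. }t\ge s+2^{-n}T .$$
If $\beta$ is a weak cluster point of $(\beta_n)$, then (1.11) holds with $\omega=c\beta$. ∎

### 4.4 Proof of Theorem 1.3

**Step 1. Part (a).** Choose $s\ge t_0$, $s>0$, such that $D$ does not vanish a.e. on $[s,T]$. If $t_0>0$, take $s=t_0$. Write the terminal state of (1.3) as $x(T)=\Phi_0\eta+Xu$.

By (2.3), the norm of an uncontrolled trajectory decreases by at most a factor $2$ on any sufficiently short interval. So the uncontrolled flow is bounded below, uniformly in its initial time. In particular, $\Phi_0$ has a bounded left inverse $\Phi_0^-:H\to H_s$.

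Choose a unit vector $b\in U$, a number $\varepsilon>0$ and a set $\Sigma\subset[s,T]$ of positive measure on which $\|Db\|\ge\varepsilon$. We may assume that $\Sigma$ lies in an arbitrarily short interval $I=[r,r']$. For $\phi\in L^2(\Sigma)$, (2.1) and (2.3) give
$$\|x^{\phi b}(r')\|\ge\big(\varepsilon-c\,\alpha(I)-\|B\|_I\big)\|\phi\| .$$
Thus, for short $I$, the map $X_b\phi:=X(\phi b)$ is bounded below.

Choose orthonormal sequences $e_k\in H_s$ and $\phi_k\in L^2(\Sigma)$. Both spaces are infinite-dimensional. Let $O,O':\ell^2\to H$ send the $k$-th basis vector to $X_b(X_b^*X_b)^{-1}\phi_k$ and $(\Phi_0^-)^*e_k$, respectively. With $\Delta=\operatorname{diag}(\lambda_k)$, put
$$Z_j=(O+i^jO')\Delta(O+i^jO')^*\ge0,\qquad j=0,1,2,3 .$$
Then $\sum_ji^jZ_j=4O\Delta O'^*$, and $X_b^*O\Delta O'^*\Phi_0e_k=\lambda_k\phi_k$. Since $\sum\lambda_k^2=\infty$, the operator $X_b^*Z_j\Phi_0$ is not Hilbert–Schmidt for some $j$.

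Let $Z$ be a positive multiple of this $Z_j$, so small that $\|Z\|\|X\|^2\le1/2$ and the $k$-th eigenvalue of $2Z$ is at most $\lambda_k$. Define
$$G=Z^{1/2}\big(\mathrm{Id}-Z^{1/2}XX^*Z^{1/2}\big)^{-1}Z^{1/2}.$$
Then $0\le G\le2Z$, so $G$ satisfies the eigenvalue bound. Moreover, $G(\mathrm{Id}-XX^*Z)=Z$. Hence $u=-X^*Z\Phi_0\eta$ solves $u+X^*Gx(T)=0$, and it is the unique optimal control for $(s,\eta)$.

Suppose that some $\Theta\in L^2$ generated these controls for all $\eta\in H_s$. Then the map
$$\eta\mapsto\langle b,u(\cdot)\rangle|_\Sigma=-X_b^*Z\Phi_0\eta$$
would be dominated. It takes values in scalar functions, so it would be Hilbert–Schmidt by Lemma 2.3(b). This is a contradiction.

**Step 2. Part (b).** Fix $s\in(t_0,T)$. For self-adjoint $a\in\mathscr C_T$, the operator $\partial_ax=ax-xa$ is self-adjoint on $H$, and the cost has $G=\partial_a^2$. Here
$$\langle S_s\eta,w\rangle=\Big\langle G\eta,\int_s^Tw\,dW\Big\rangle .$$
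Let $S(a,b)$ be the operator $S_s$ for $G=\frac12(\partial_a\partial_b+\partial_b\partial_a)$. It is symmetric, real bilinear and continuous in operator norm.

Suppose that the problem is closed-loop solvable for every $a$. By the converse in Theorem 1.2 and Lemma 2.3(b), every $S(a,a)$ is Hilbert–Schmidt. By polarization, so is every $S(a,b)$. The closed graph theorem and uniform boundedness then give
$$\|S(a,a)\|_{HS}\le c\|a\|_\infty^2 .\tag{4.11}$$

Choose real orthonormal sequences $e_k\in L^2(0,s)$ and $f_k\in L^2(s,T)$. For $n$ divisible by $4$, put
$$a_n=\prod_{k=1}^n\Psi\Big(\frac{e_k-f_k}{\sqrt2}\Big).$$
By (1.1), $a_n$ is a self-adjoint unitary. Also, $\Psi(h)\Psi(f)\Psi(h)=\Psi(2\langle h,f\rangle h-f)$ for real $f,h$ with $\|h\|=1$. It follows that $a_n\Psi(e_k)a_n=\Psi(f_k)$ for $k\le n$. Therefore
$$\partial_{a_n}^2\Psi(e_k)=2\Psi(e_k)-2\Psi(f_k),\qquad S(a_n,a_n)\Psi(e_k)=-2f_k .$$
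Thus $\|S(a_n,a_n)\|_{HS}\ge2\sqrt n$, contradicting (4.11). ∎

## 5 Appendix

We justify the two corrections made in the Introduction.

**Proposition 5.1.** *If optimality is required only at the initial time $t_0$, an optimal feedback operator is never unique.*

*Proof.* Let $\Theta$ be one, and put $\Phi_t=\Phi(t,t_0)$. By (2.3), for $t$ in some interval $(t_0,t_1]$, the operator $E_{t_0}\Phi_t$ has an inverse on $H_{t_0}$ of norm at most $2$. Fix $0\ne b\in U$. On that interval, add to $\Theta(t)$ the operator
$$\xi\mapsto\big\langle W(t)-W(t_0),\ \xi-\Phi_t(E_{t_0}\Phi_t)^{-1}E_{t_0}\xi\big\rangle\,b .$$
It vanishes on $\operatorname{Ran}\Phi_t$, so the controls generated from $t_0$ are unchanged. It is nonzero, since it maps $W(t)-W(t_0)$ to $(t-t_0)b$. ∎

In particular, $\operatorname{Ran}\Phi_t$ need not be dense in $H_t$, contrary to [13, Lemma 2.4]. For $t_0=0$ it is one-dimensional.

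**Proposition 5.2.** *Let $U=\mathbb C$, $A=C=M=0$, $Bv=Dv=v1$, $R=1$ and $G=E_0$. There is a unique optimal feedback in the sense of Definition 1.1, but (1.4) has no weak solution in the sense of [13, Definition 1.3].*

*Proof.* The cost is $\int_s^T|u|^2dt+|m(\eta)+\int_s^Tu\,dt|^2$. Its minimizer is the constant $-m(\eta)/(1+T-s)$, which is generated by
$$\Theta(t)\xi=-\frac{m(\xi)}{1+T-t}.$$
Here $P(t)=E_0/(1+T-t)$. Formula (1.6) gives $\Gamma=0$, so $K=1$ and the feedback is unique.

A weak solution $\widetilde P$ of (1.4) is continuous, with $\widetilde P(T)=E_0$ and $\widetilde K=R+D^*\widetilde PD>0$. Its defining identity, tested with $z=W(\cdot)-W(s)$, reads
$$-\int_s^T\widetilde K^{-1}|B^*\widetilde Pz|^2dt=\int_s^T\langle\widetilde P(t)1,1\rangle\,dt .$$
The left side is nonpositive, while the right side is positive for $s<T$ close to $T$. ∎

The projection onto the constants is also used in [14, Example 1.1], to show that the classical Itô formula fails for nonlocal quadratic forms.
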